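# Tight Regret and Query Bounds for Contextual Bandits with Preference-Based Active Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the learner plays two actions per round, observes no reward, and may ask an expert for a noisy comparison. Let $T$ be the number of rounds, $A$ the number of actions, $\Delta$ the gap, $d$ the eluder dimension of the function class, and $\beta$ the estimation error of an online regression oracle. Sekhari, Sridharan, Sun and Wu (2023a) obtained regret $\widetilde O(\min\{\sqrt{A\beta T},A^2\beta^2d/\Delta\})$ with $\widetilde O(A^3\beta^3d^2/\Delta^2)$ queries, and conjectured that the dependence of the query bound on $d$ can be improved. We prove the conjecture. Without knowing $\Delta$ and without assuming transitive preferences, our algorithm has regret $O(\min\{\sqrt{\min\{A,d\}\beta T},\,d\beta/\Delta\})$ and makes $O(d\beta/\Delta^2)$ queries. No logarithmic factors are hidden.

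We also prove matching lower bounds. For classes of size $N$, where $\beta=O(\log N)$, regret $\Omega(d\log N/\Delta)$ and $\Omega(d\log N/\Delta^2)$ queries are unavoidable over long horizons, even with two actions. This holds whenever $\log(Ad/\Delta)\lesssim\log N\le d$. In the same range we determine the trade-off between regret and queries up to a factor of $\log d$. The upper bounds carry over to imitation learning.

## 1 Introduction

Comparisons are a convenient form of human supervision, since choosing between two options is often easier than scoring one or demonstrating the best one (Christiano et al., 2017). Each comparison still takes an expert's time. An interactive learner should therefore be judged both by the quality of its decisions and by how often it asks for help.

Sekhari et al. (2023a) formalized this problem for adversarial contexts and general function classes. Their algorithm, AURORA, has $\sqrt T$ regret in the worst case. When the best action has a gap, its regret and query count depend on $T$ only through the regression oracle and logarithmic terms. These bounds are tight in $T$ and $\Delta$, but they leave open the price of the action set and of the function class. For a class of size $N$ and eluder dimension $d$, the upper bound on queries is of order $A^3d^2\log^3N/\Delta^2$, while the lower bound is $A/\Delta^2$.

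We determine this price. Our contributions are the following.

- **Upper bounds.** We give an algorithm, BOREAL (*Balancing Of Regression and Elimination for Active Learning*), that improves the gap-dependent regret of AURORA by a factor $A^2\beta$ and its query complexity by a factor $A^3\beta^2d$. It keeps the worst-case guarantee and needs weaker assumptions (Theorem 1). With one extra parameter it trades regret for fewer queries (Theorem 2).
- **Lower bounds.** We show that the *product* $d\log N$ is necessary for every number of actions, including $A=2$, and that our trade-off is optimal up to $\log d$ (Theorem 3). The proof adds small random perturbations to a hard problem. They reduce its eluder dimension by a factor of order $\log N$, and yet no learner with a limited query budget can make use of them.
- **Extensions.** We obtain corresponding improvements without a uniform gap (Theorem 4) and in imitation learning (Theorem 5).

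### 1.1 Related works

**Active preference queries.** The closest work is Sekhari et al. (2023a), whose model and version space we adopt. For linear rewards in dimension $d_{\rm lin}$, Ji et al. (2024) obtain regret $\widetilde O(d_{\rm lin}^2/\Delta)$ with $\widetilde O(d_{\rm lin}^2/\Delta^2)$ queries, using a query threshold tuned to $\Delta$. Wu and Sun (2024) give gap-free trade-offs for preference-based reinforcement learning, with regret of order $T^{1-b}$ and $T^{2b}$ queries. Saving labels by random subsampling is standard in label-efficient prediction (Cesa-Bianchi et al., 2005).

**Contextual dueling bandits.** Our algorithm combines two known rules. One plays the most uncertain pair of plausible winners (Saha, 2021), with plausibility defined as in Zoghi et al. (2014). The other is the regression-based sampling rule of Saha and Krishnamurthy (2022). We alternate between them in the spirit of regret balancing (Abbasi-Yadkori et al., 2020). Jia et al. (2024) combine rules of these two kinds under reward feedback. Recently, Ben Yahmed et al. (2026) and Zhang et al. (2026) proved $\sqrt T$ regret bounds for general reward classes using localized eluder dimensions. They query in every round, and their aim is a better dependence on the curvature of the link, which we do not pursue.

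**Lower bounds for general function classes.** Foster et al. (2021) show that a weak form of the eluder dimension must be bounded if regret is to be logarithmic under adversarial contexts. Sekhari et al. (2023b) bound the number of queries from below by the star number. Jia et al. (2024) prove a lower bound with a term $\min\{d,\sqrt{AT}\}$, against an upper bound with a term $d\log N$. To our knowledge, none of these results yields the product of $d$ and $\log N$. The $\Omega(d_{\rm lin}\sqrt T)$ bound for linear bandits (Dani et al., 2008) does exhibit such a product, but only when $d\approx\log N$ and there are exponentially many actions. Our perturbation argument adapts the soft-covering idea behind wiretap codes (Wyner, 1975; Han and Verdú, 1993) to an adaptive learner.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

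### 2.1 Contextual Bandits with Comparison Feedback

Let $\mathcal X$ be a context set and $\mathcal A=[A]$, with $A\ge2$. In round $t\in[T]$, an adversary who has seen the past chooses $x_t\in\mathcal X$. The learner plays a pair $(a_t,b_t)$ and chooses $Z_t\in\{0,1\}$. Write $z_t=(x_t,a_t,b_t)$. If $Z_t=1$, the learner observes a label $y_t\in\{-1,1\}$ with
$$\Pr(y_t=1\mid\text{past},z_t)=\phi(f^\star(z_t)).$$
The link $\phi:[-1,1]\to[0,1]$ is known and satisfies $\phi(u)+\phi(-u)=1$. The learner is given a class $\mathcal F$ of functions $\mathcal X\times\mathcal A^2\to[-1,1]$.

**Assumption 1.** Every $f\in\mathcal F$ satisfies $f(x,a,b)=-f(x,b,a)$, and $f^\star\in\mathcal F$. For each $x$ there is an action $\pi^\star(x)$ with $f^\star(x,\pi^\star(x),b)\ge0$ for all $b$.

Sekhari et al. (2023a) require every $f\in\mathcal F$ to be transitive, which implies that $\pi^\star$ exists. The main example is a class of *reward differences*, $f(x,a,b)=r(x,a)-r(x,b)$ with $r$ taking values in $[0,1]$.

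The regret of round $t$ is $\rho_t=f^\star(x_t,\pi^\star(x_t),a_t)+f^\star(x_t,\pi^\star(x_t),b_t)\in[0,2]$. The two objectives are
$$\mathrm{Regret}_T=\sum_{t=1}^T\rho_t,\qquad \mathrm{Queries}_T=\sum_{t=1}^TZ_t.$$
We also define $\mathrm{Gap}(x)=\min_{b\ne\pi^\star(x)}f^\star(x,\pi^\star(x),b)$.

### 2.2 Imitation Learning with Comparison Feedback

Here the learner acts for $T$ episodes in an unknown Markov decision process with steps $h=0,\dots,H-1$ and adversarial initial states $x_{t,0}$. Let $V_h^\pi$ and $Q_h^\pi$ be the value functions of a policy $\pi$. The expert has a Markov policy $\pi_e$ and answers queries at step $h$ according to
$$f_h^\star(x,a,b)=Q_h^{\pi_e}(x,a)-Q_h^{\pi_e}(x,b),$$
which belongs to a given class $\mathcal F_h$. At each step the learner proposes a pair, may query it, and executes one of the two actions. If $\pi_t$ is its policy in episode $t$, then
$$\mathrm{Regret}^{\rm IL}_T=\sum_{t=1}^T\big(V_0^{\pi_e}(x_{t,0})-V_0^{\pi_t}(x_{t,0})\big).$$
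The total number of queries is $\mathrm{Queries}^{\rm IL}_T$.

### 2.3 Link Function and Regression Oracle

As in Sekhari et al. (2023a), $\phi=\Phi'$ for an $\alpha$-strongly convex function $\Phi$ on $[-1,1]$, and the loss is $\ell_\phi(u,y)=\Phi(u)-u(y+1)/2$. Since $2\alpha\le\phi(1)-\phi(-1)\le1$, we have $\alpha\le1/2$.

**Assumption 2.** An online regression oracle outputs a $[-1,1]$-valued predictor before each example. On any sequence of at most $T$ examples, its total loss exceeds that of each $f\in\mathcal F$ by at most $\Upsilon\ge0$.

We give the oracle only triples with $a<b$, swapping the actions and negating the label when needed, and we extend its predictions by anti-symmetry. Its predictor $f_t$ in round $t$ is thus anti-symmetric. For a confidence level $\delta\in(0,1)$, set
$$L=\log(5/\delta),\qquad \beta=\frac{4\Upsilon}{\alpha}+\frac{2L}{\alpha^2}.$$
Then $\beta\ge8L\ge8$, and for $T\ge3$ this $\beta$ is no larger than the one used by AURORA.

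**Example 1.** The linear link $(1+u)/2$ and the logistic link $1/(1+e^{-u})$ are $\frac12$-Lipschitz and have constant $\alpha$. Their losses are exp-concave on $[-1,1]$, so exponential weights gives $\Upsilon=O(\log|\mathcal F|)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Hence $\beta=O(\log(|\mathcal F|/\delta))$.

## 3 Contextual Bandits with Balanced Active Queries

Algorithm 1 has a query rate $q$, which equals $1$ except in Theorem 2.

---

**Algorithm 1: BOREAL**

**Require:** class $\mathcal F$, radius $\beta$, rate $q\in(0,1]$. Initialize $W=0$ and $n=0$.

For $t=1,\dots,T$:

1. Observe $x_t$ and compute
$$\mathcal F_t=\Big\{f\in\mathcal F:\sum_{s<t}Z_s\big(f(z_s)-f_s(z_s)\big)^2\le\beta\Big\},$$
$$U_t(a,b)=\sup_{f\in\mathcal F_t}f(x_t,a,b),\qquad\mathcal A_t=\{a:U_t(a,b)\ge0\text{ for all }b\in\mathcal A\}.$$
2. Choose the pair by the first rule that applies.
   - **Safe round.** If some $a\in\mathcal A_t$ has $U_t(b,a)\le0$ for all $b\in\mathcal A_t$, set $a_t=b_t=a$.
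   - **Probing round.** If $W<\sqrt{A\beta(n+1)}$, let $(a_t,b_t)$ maximize $U_t(a,b)+U_t(b,a)$ over $\mathcal A_t^2$. Call the maximum $w_t$.
   - **Sampling round.** Otherwise set $\gamma_t=\sqrt{A(n+1)/\beta}$, and draw $a_t,b_t$ independently from a distribution $p_t$ on $\mathcal A$ satisfying
$$\sum_bf_t(x_t,a,b)p_t(b)+\frac1{\gamma_tp_t(a)}\le\frac A{\gamma_t}\quad\text{for all }a\in\mathcal A.\tag{1}$$
3. Draw an independent coin $\zeta_t\sim\mathrm{Bernoulli}(q)$ and set $Z_t=\zeta_t\mathbf 1\{a_t\ne b_t\}$. Play the pair. If $Z_t=1$, query it and update the oracle.
4. If $\zeta_t=1$, add $w_t$ to $W$ in a probing round, or add $1$ to $n$ in a sampling round.

---

If $\mathcal F_t$ or $\mathcal A_t$ is empty, the learner plays $(1,1)$ and treats the round as safe. This happens with probability at most $\delta$. The program (1) is convex, and it is always feasible (Lemma 6).

By anti-symmetry, $U_t(a,b)+U_t(b,a)$ is the width of the version space at $(x_t,a,b)$. A probing round thus plays the widest pair of plausible winners, and $2W$ bounds the regret of all probing rounds so far when $q=1$. The regret of $n$ sampling rounds is $O(\sqrt{A\beta n})$. The test in step 2 keeps these two bounds comparable.

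### 3.1 Theoretical Analysis

Our guarantees involve the gap and the eluder dimension.

**Assumption 3 (Uniform gap).** $\mathrm{Gap}(x)\ge\Delta>0$ for all $x\in\mathcal X$.

**Definition 1 (Eluder dimension; Russo and Van Roy, 2013).** A point $z$ is *$\epsilon$-independent* of $z_1,\dots,z_j$ if some $f,f'\in\mathcal F$ satisfy $\sum_{i\le j}(f(z_i)-f'(z_i))^2\le\epsilon^2$ and $f(z)-f'(z)>\epsilon$. The number $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for a common $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of the earlier ones.

Let $d\ge1$ be any upper bound on $\dim_E(\mathcal F,\Delta)$, and put $\kappa=\min\{A,d\}$. All proofs are in Appendix B.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $q=1$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le140\min\Big\{\sqrt{\kappa\beta T},\ \frac{d\beta}{\Delta}\Big\},\qquad \mathrm{Queries}_T\le140\min\Big\{\frac{\sqrt{\kappa\beta T}}{\Delta},\ \frac{d\beta}{\Delta^2}\Big\}.$$

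The algorithm knows neither $\Delta$ nor $d$. For the finite classes of Example 1, the second terms depend on neither $A$ nor $T$. The first term of the query bound gives $O(\sqrt{A\beta T}/\Delta)$ queries however large the eluder dimension is.

**Intuition of proofs.** The balancing test makes the total regret $O(W)$ and keeps $W=O(\sqrt{A\beta T})$. Each probing round queries the very pair whose width is added to $W$, and that width exceeds $\Delta$. An eluder argument therefore gives $W=O(d\beta/\Delta)$, with no loss in $A$. Finally, the algorithm never compares an action with itself. Every query then involves a suboptimal action, so $\mathrm{Queries}_T\le\mathrm{Regret}_T/\Delta$.

**Comparison to AURORA (Sekhari et al., 2023a).** Their Theorem 1 gives regret $\widetilde O(\min\{\sqrt{A\beta T},A^2\beta^2d/\Delta\})$ and $\widetilde O(\min\{T,A^3\beta^3d^2/\Delta^2\})$ queries. Three changes account for the difference. AURORA explores candidate pairs uniformly, which costs $A^2$. It changes phase at total width $\sqrt{AT/\beta}$, which costs $\beta$. After the change its queries are bounded only by $T$, which squares $d$.

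**Comparison to APPO (Ji et al., 2024).** For bounded linear classes, $d$ and $\beta$ are both $\widetilde O(d_{\rm lin})$. Theorem 1 then recovers the rates of APPO as a special case, without knowledge of the gap.

**Trading regret for queries.** A learner that tolerates more regret can ask less often. For fixed $T$, $d$ and $\Delta$, define
$$\mathsf R(\kappa,\beta)=\min\Big\{\sqrt{\kappa\beta T},\frac{d\beta}\Delta\Big\},\qquad \mathsf Q(R;\kappa,\beta)=\min\Big\{\frac{d\beta}{\Delta^2},\ \frac{\kappa\beta T}{R\Delta},\ \frac{\kappa\beta T^2}{R^2}\Big\}.$$

**Theorem 2.** *Let $C=316$ and $C\,\mathsf R(\kappa,\beta)\le R\le T$. Under Assumptions 1–3, Algorithm 1 with $q=\min\{1,C^2\kappa\beta T/R^2\}$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le R,\qquad\mathrm{Queries}_T=O\big(\mathsf Q(R;\kappa,\beta)\big).$$

**Lower bounds.** A *problem* consists of a class $\mathcal F$ and a context sequence, both known to the learner in advance. Call it *admissible* if $|\mathcal F|\le N$, every member of $\mathcal F$ is a reward difference with gap at least $\Delta$, and $\dim_E(\mathcal F,\epsilon)\le d$ at every scale $\epsilon>0$.

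**Theorem 3 (Lower bounds).** *There are universal constants $c,C_0>0$ with the following property. Let $\phi$ be $\frac12$-Lipschitz, $A\ge2$, $0<\Delta\le1/10$, and*
$$C_0\log(Ad/\Delta)\le\log N\le d.$$
*Put $\bar\kappa=\min\{A/\log d,\ d\}$.*

1. *If $T\ge\bar\kappa\log N$, there is an admissible problem on which every algorithm, for some $f^\star\in\mathcal F$, satisfies with probability at least $5/8$*
$$\mathrm{Regret}_T\ge c\,\mathsf R(\bar\kappa,\log N).$$
2. *For each $R\in[\log N,cT]$, there is an admissible problem on which every algorithm, for some $f^\star\in\mathcal F$, satisfies with probability at least $5/8$*
$$\mathrm{Regret}_T>R\qquad\text{or}\qquad\mathrm{Queries}_T\ge c\,\mathsf Q(R;\bar\kappa,\log N).$$

Take either link of Example 1 and a constant $\delta\le1/2$, so that $\beta=O(\log N)$. Since $\kappa/\bar\kappa\le\log d$, the regret in Theorem 1 is optimal up to $O(\sqrt{\log d})$, and the query bound in Theorem 2 is optimal up to $O(\log d)$.

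For large $T$ the bounds match up to constants. The minimax regret is then $\Theta(d\log N/\Delta)$. It is attained with $O(d\log N/\Delta^2)$ queries, and this many are needed even to keep the regret below the linear budget $c\bar\kappa\Delta T/d$.

The restriction $\log N\le d$ is natural. Any two functions within Euclidean distance $\epsilon$ on a maximal $\epsilon$-independent sequence are within $\epsilon$ everywhere. A class of eluder dimension $d$ therefore has a uniform $\epsilon$-cover of logarithmic size $O(d\log(2d/\epsilon))$ for $\epsilon\le1$.

To prove Theorem 3 in the long-horizon case, we hide a few good actions among about $d\log N$ positions, each of which takes about $\Delta^{-2}$ queries to test. This class has eluder dimension of order $d\log N$. We then replace each function by $N^{\Omega(1)}$ copies, each perturbed by a random *fingerprint* of amplitude about $\Delta/\sqrt d$. Distinct functions now typically drift $\Delta$ apart in Euclidean distance within $d$ points, and the eluder dimension drops to $d$. A query, however, reveals only $O(\Delta^2/d)$ nats about the fingerprint. The fingerprint is useless until about $\log N$ nats have been collected, which takes about $d\log N/\Delta^2$ queries.

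**Results without a uniform gap.** Let $T_\epsilon$ be the number of rounds with $\mathrm{Gap}(x_t)<\epsilon$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 with $q=1$ satisfies, with probability at least $1-\delta$ and simultaneously for all $\epsilon>0$,*
$$\mathrm{Regret}_T\le\min\Big\{21\sqrt{A\beta T},\ 14\epsilon T_\epsilon+\frac{140\beta\dim_E(\mathcal F,\epsilon)}{\epsilon}\Big\},$$
$$\mathrm{Queries}_T\le15T_\epsilon+\frac{140\beta\dim_E(\mathcal F,\epsilon)}{\epsilon^2}.$$

In Theorem 3 of Sekhari et al. (2023a), small-gap rounds contribute $\beta T_\epsilon$ to the regret and $\beta T_\epsilon^2/A$ to the queries. Here they contribute $\epsilon T_\epsilon$ and $T_\epsilon$.

## 4 Imitation Learning with Balanced Active Queries

We use the reduction of Sekhari et al. (2023a) with BOREAL as the base learner. For each step $h$, run one copy of Algorithm 1 on $\mathcal F_h$, with $q=1$ and confidence level $\delta/(2H)$. That copy receives $x_{t,h}$ as its context, proposes a pair, and decides whether to query. The learner executes a uniformly random member of the pair.

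### 4.1 Theoretical Analysis

Following the same paper, we measure the room for improving on the expert by
$$\mathrm{Adv}_T=\sum_{t=1}^T\sum_{h=0}^{H-1}\mathbb E_{\pi_t}\Big[\max_aQ_h^{\pi_e}(x_{t,h},a)-V_h^{\pi_e}(x_{t,h})\ \Big|\ x_{t,0}\Big]\ge0.$$

**Theorem 5.** *Suppose that each $(\mathcal F_h,f_h^\star)$ satisfies Assumptions 1–3 and that $\dim_E(\mathcal F_h,\Delta)\le d$. Define $\beta$ with $\delta/(2H)$ in place of $\delta$. With probability at least $1-\delta$,*
$$\mathrm{Regret}_T^{\rm IL}\le141H\,\mathsf R(\kappa,\beta)-\mathrm{Adv}_T,\qquad\mathrm{Queries}_T^{\rm IL}\le\frac{140H\,\mathsf R(\kappa,\beta)}\Delta.$$

This improves their Theorem 4 by the same factors as in the bandit case. It retains the term $-\mathrm{Adv}_T$, through which the learner can do better than a suboptimal expert.

## 5 Discussion and Future Work

For finite classes, constant confidence and long horizons, the optimal regret and query complexity in the range of Theorem 3 are $\Theta(d\log N/\Delta)$ and $\Theta(d\log N/\Delta^2)$. One algorithm attains both and keeps its worst-case guarantee.

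A factor $\log d$ separates $\kappa$ from $\bar\kappa$ at intermediate horizons, and we do not know which is correct. We make no optimality claim about the dependence on $\alpha$, $\delta$ or $H$. Our hard classes use two very different scales, so it would also be interesting to identify the structural conditions under which the factor $\log N$ can be removed. Finally, BOREAL optimizes over a version space, as AURORA does, and an implementation using only the regression oracle remains open.

## A Preliminaries

The following two facts are standard.

**Lemma 1.** *Let $X_1,\dots,X_T\in[0,B]$ be adapted to a filtration, let $m_t$ be the conditional mean of $X_t$ given the past, and let $\ell>0$. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum_tX_t\le2\sum_tm_t+B\ell,\qquad\sum_tm_t\le2\sum_tX_t+2B\ell.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_t(X_t-2m_t)/B)$ and $\exp(\sum_t(m_t/2-X_t)/B)$ have mean at most one. Apply Markov's inequality. ∎

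**Lemma 2.** *Let $\phi$ be $\frac12$-Lipschitz and $u,u'\in[-\frac12,\frac12]$. The Bernoulli laws $P,P'$ with means $\phi(u),\phi(u')$ satisfy $\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le2(u-u')^2$.*

*Proof.* The first inequality holds for all distributions. Since $\phi(0)=1/2$, we have $\phi(u')\in[\frac14,\frac34]$. Therefore
$$\chi^2(P\|P')=\frac{(\phi(u)-\phi(u'))^2}{\phi(u')(1-\phi(u'))}\le\frac43(u-u')^2.\qquad∎$$

## B Missing Proofs

### B.1 Supporting Lemmas

This subsection uses Assumptions 1 and 2 and allows any $q$. Call round $t$ *active* if $\zeta_t=1$. Let $T'$ be the number of active rounds, and $T'_\epsilon$ the number of those with $\mathrm{Gap}(x_t)<\epsilon$. Write $e_t=f_t(z_t)-f^\star(z_t)$. Unless stated otherwise, $W$ and $n$ denote the final values of the counters.

The first lemma is a version of the estimation bound in Sekhari et al. (2023a).

**Lemma 3.** *With probability at least $1-\delta/5$, we have $\sum_t\zeta_te_t^2=\sum_tZ_te_t^2\le\beta$. In particular, $f^\star\in\mathcal F_t$ for all $t$.*

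*Proof.* The sums agree because $e_t=0$ when $a_t=b_t$. Call their value $S$. In a queried round, order the pair as it is given to the oracle and put $\xi_t=(y_t+1)/2-\phi(f^\star(z_t))$. Strong convexity gives
$$\ell_\phi(f_t(z_t),y_t)-\ell_\phi(f^\star(z_t),y_t)\ge\frac\alpha2e_t^2-e_t\xi_t.$$
Summing over queried rounds, $\alpha S/2\le\Upsilon+\sum_tZ_te_t\xi_t$.

Conditionally on the past and the query, $\xi_t$ is centered and lies in an interval of length one. By Hoeffding's lemma, $\exp(2\alpha\sum_tZ_te_t\xi_t-\alpha^2S/2)$ has mean at most one. So with probability at least $1-e^{-L}$,
$$\sum_tZ_te_t\xi_t\le\frac{\alpha S}4+\frac L{2\alpha}.$$
The two inequalities together give $S\le\beta$. ∎

**Lemma 4.** *Suppose $f^\star\in\mathcal F_t$. In a safe round, $\rho_t=0$. In a probing round, $\rho_t\le2w_t$, $w_t>\mathrm{Gap}(x_t)$, and $a_t\ne b_t$.*

*Proof.* Let $a^\star=\pi^\star(x_t)$. Since $U_t(a^\star,b)\ge f^\star(x_t,a^\star,b)\ge0$ for all $b$, we have $a^\star\in\mathcal A_t$. If $a$ is played in a safe round, then $0\le f^\star(x_t,a^\star,a)\le U_t(a^\star,a)\le0$.

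Now consider a probing round. Every $a\in\mathcal A_t$ has $U_t(a,a^\star)\ge0$, so
$$f^\star(x_t,a^\star,a)\le U_t(a^\star,a)+U_t(a,a^\star)\le w_t.$$
This gives $\rho_t\le2w_t$. Since $a^\star$ failed the safety test, some $b\in\mathcal A_t$ has $U_t(b,a^\star)>0$. Necessarily $b\ne a^\star$, and so $w_t>U_t(a^\star,b)\ge\mathrm{Gap}(x_t)$. In particular $w_t>0$, which forces $a_t\ne b_t$. ∎

The next proof uses the counting argument of Russo and Van Roy (2013).

**Lemma 5.** *If $f^\star\in\mathcal F_t$ for all $t$, then for every $\epsilon>0$,*
$$W\le\epsilon T'_\epsilon+10\beta\dim_E(\mathcal F,\epsilon)/\epsilon.$$

*Proof.* Let $J(u)$ count the active probing rounds with $w_t>u$. All of them are queried, by Lemma 4. For $u\ge2$ we have $J(u)=0$. Fix $u\in[\epsilon,2)$. We distribute the points $z_t$ of these rounds, in time order, among $\lceil4\beta/u^2\rceil$ initially empty lists.

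When $z_t$ arrives, choose $f,f'\in\mathcal F_t$ with $f(z_t)-f'(z_t)>u$. By the triangle inequality,
$$\sum_{s<t}Z_s(f(z_s)-f'(z_s))^2\le4\beta.$$
Some list therefore contributes at most $u^2$ to this sum. The point $z_t$ is $u$-independent of that list, and we append it there.

No list can grow longer than $\dim_E(\mathcal F,\epsilon)$. Since $\beta\ge u^2$, it follows that $J(u)\le5\beta\dim_E(\mathcal F,\epsilon)/u^2$. The widths exceeding $\epsilon$ thus sum to
$$\epsilon J(\epsilon)+\int_\epsilon^\infty J(u)\,du\le10\beta\dim_E(\mathcal F,\epsilon)/\epsilon.$$
By Lemma 4, a probing round with $w_t\le\epsilon$ has $\mathrm{Gap}(x_t)<\epsilon$. These rounds add at most $\epsilon T'_\epsilon$ to $W$. ∎

The following is a variant of Saha and Krishnamurthy (2022, Lemma 3) that holds for every $\gamma_t>0$.

**Lemma 6.** *The program (1) is feasible. In a sampling round,*
$$\mathbb E_{a_t,b_t\sim p_t}[\rho_t]\le\frac{2A}{\gamma_t}+\frac{\gamma_t}2\,\mathbb E_{a_t,b_t\sim p_t}[e_t^2].$$

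*Proof.* Drop the index $t$ from $\gamma_t$ and $p_t$, and let $G$ be the anti-symmetric matrix $f_t(x_t,\cdot,\cdot)$. Map a distribution $p$ to
$$p'(a)=\frac1{\gamma(\nu-(Gp)(a))},$$
where $\nu>\max_a(Gp)(a)$ is the unique number for which $p'$ sums to one. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point, $(Gp)(a)+1/(\gamma p(a))=\nu$ for all $a$. Averaging over $a\sim p$ and using $p^\top Gp=0$ gives $\nu=A/\gamma$. This proves feasibility.

Let $p$ be any solution and $a^\star=\pi^\star(x_t)$. Put $e(b)=f^\star(x_t,a^\star,b)-G(a^\star,b)$. By the AM–GM inequality,
$$e(b)\le\frac1{\gamma p(a^\star)}+\frac{\gamma p(a^\star)}4e(b)^2.$$
Combining this with (1) at $a=a^\star$ yields
$$\sum_bp(b)f^\star(x_t,a^\star,b)\le\frac A\gamma+\frac\gamma4\sum_bp(a^\star)p(b)e(b)^2\le\frac A\gamma+\frac\gamma4\mathbb E[e_t^2].$$
The left side is $\mathbb E[\rho_t]/2$. ∎

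**Lemma 7 (Balancing).** *With probability at least $1-3\delta/5$, simultaneously for all $\epsilon>0$,*
$$\sum_t\zeta_t\rho_t\le\min\Big\{21\sqrt{A\beta T'},\ 14\epsilon T'_\epsilon+\frac{140\beta\dim_E(\mathcal F,\epsilon)}\epsilon\Big\}.$$

*Proof.* Let $I_t$ indicate an active sampling round. Let $\mathbb E_t$ condition on the past, $x_t$, $f_t$ and $\zeta_t$. These determine $I_t$, and conditioning on the independent coin $\zeta_t$ does not change the law of the pair. By Lemma 3 and two applications of Lemma 1, with probability at least $1-3\delta/5$ the conclusion of Lemma 3 holds together with
$$\sum_tI_t\mathbb E_t[e_t^2]\le2\beta+8L\le3\beta,\qquad\sum_tI_t\rho_t\le2\sum_tI_t\mathbb E_t[\rho_t]+2L.$$

The $j$-th active sampling round uses $\gamma_t=\sqrt{Aj/\beta}$. Lemma 6 therefore gives
$$\sum_tI_t\mathbb E_t[\rho_t]\le\sum_{j=1}^n2\sqrt{\frac{A\beta}j}+\frac{3\beta}2\sqrt{\frac{An}\beta}\le\frac{11}2\sqrt{A\beta n}.$$
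Consequently,
$$\sum_tI_t\rho_t\le\min\{2n,\ 11\sqrt{A\beta n}+2L\}\le12\sqrt{A\beta n},$$
where the last step uses $2\min\{n,L\}\le2\sqrt{nL}\le\sqrt{A\beta n}$.

If $n\ge1$, the probing test failed in the last active sampling round, when the counter equalled $n-1$. Since $W$ never decreases, $\sqrt{A\beta n}\le W$. This also holds for $n=0$. Adding the safe and probing rounds by Lemma 4, we obtain
$$\sum_t\zeta_t\rho_t\le12W+2W=14W.$$

Lemma 5 now gives the second bound. For the first, suppose $W>0$. Just before the last active probing round, the width counter was below $\sqrt{A\beta T'}$. As $w_t\le2$ and $A\beta\ge16$, we get $W\le\frac32\sqrt{A\beta T'}$. ∎

### B.2 Proof of Theorem 1

We work on the event of Lemma 7 and keep $q$ general for later use. We claim that
$$\Delta\cdot\mathrm{Queries}_T\le\sum_t\zeta_t\rho_t\le\min\Big\{90\sqrt{\kappa\beta T'},\ \frac{140d\beta}\Delta\Big\}.\tag{2}$$

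A queried round is active and has $a_t\ne b_t$. One of its actions differs from $\pi^\star(x_t)$, so $\rho_t\ge\Delta$. This proves the first inequality.

For the second, we may assume $T'\ge1$. Since $T'_\Delta=0$, taking $\epsilon=\Delta$ in Lemma 7 gives $140d\beta/\Delta$. Next take $\epsilon=\max\{\Delta,\sqrt{10d\beta/T'}\}$, so that $\dim_E(\mathcal F,\epsilon)\le d$. Both $\epsilon T'_\epsilon$ and $10d\beta/\epsilon$ are at most $\sqrt{10d\beta T'}$, and Lemma 7 gives $28\sqrt{10d\beta T'}\le90\sqrt{d\beta T'}$. Together with the bound $21\sqrt{A\beta T'}$, this proves (2).

When $q=1$ every round is active, and the theorem follows. ∎

### B.3 Proof of Theorem 2

If $q=1$, Theorem 1 gives $\mathrm{Regret}_T\le R$, and $T'=T$.

Suppose $q<1$. Since $R\le T$, we have $qT\ge\beta\ge L$. Apply Lemma 1 to $\zeta_t$ and to $\zeta_t\rho_t$, now conditioning on the pair before the coin is drawn. With probability at least $1-2\delta/5$,
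$$T'\le2qT+L\le3qT,\qquad q\cdot\mathrm{Regret}_T\le2\sum_t\zeta_t\rho_t+4L.$$
On the intersection with the event of Lemma 7, inequality (2) and $L\le\sqrt{\kappa\beta qT}$ give
$$\mathrm{Regret}_T\le(180\sqrt3+4)\sqrt{\kappa\beta T/q}\le R.$$

In both cases $T'\le3qT\le3C^2\kappa\beta T^2/R^2$. Substituting this into $\mathrm{Queries}_T\le T'$ and into (2) gives the three terms of $\mathsf Q(R;\kappa,\beta)$. ∎

### B.4 Proof of Theorem 3

We take $C_0=40000$ and make no attempt to optimize constants. Write $\Lambda=\log N$ and $\lambda=\Lambda/2000$. Call a query *informative* if its two actions differ. The theorem will follow by choosing parameters in the next statement.

**Proposition 1.** *Assume the hypotheses of Theorem 3 on $\phi,A,\Delta,N,d$. Let $\mu\in[\Delta,1/10]$. Let $k\ge1$ and $m\ge32$ be integers, put $M=\lceil m/(A-1)\rceil$, and suppose that*
$$k\log m\le\lambda,\qquad km\le d\Lambda,\qquad kM\le T.$$
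*There is an admissible problem, all of whose functions have gap at least $\mu$, with the following property. For every algorithm there is $f^\star\in\mathcal F$ under which, with probability at least $5/8$, the regret is at least $\mu T/(8M)$ or the number of informative queries exceeds $10^{-8}km/\mu^2$.*

**Parameters.** Set
$$s=\lfloor d/18\rfloor,\quad\eta=\frac{18\mu}{\sqrt s},\quad K=\lfloor e^\lambda\rfloor,\quad Q=\Big\lfloor\frac{10^{-8}km}{\mu^2}\Big\rfloor,\quad D=\frac{Ad}\mu.$$
The hypotheses imply $d\ge40000$ and $D\ge20$. They also give
$$s\ge\frac d{19},\qquad\eta\le\frac\mu2,\qquad e^\lambda\ge D^{20},\qquad6\lambda\le\frac s{16},\qquad2\eta^2Q\le\frac\lambda4.\tag{3}$$
For the last two, note that $6\lambda\le0.003d\le d/304$ and that $2\eta^2Q\le648\cdot19\cdot10^{-8}\Lambda\le\Lambda/8000$.

**The base problem.** We start from a search problem of the kind used by Foster and Rakhlin (2020) and Foster et al. (2021). There are $k$ blocks of $M$ contexts each, so $|\mathcal X|=kM\le d^2$. The context sequence cycles through $\mathcal X$. Each context thus appears at least $\tau=\lfloor T/(kM)\rfloor\ge T/(2kM)$ times.

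In each block, fix $m$ distinct context–action pairs $(x,a)$ with $a\ne A$, and call them its *positions* $1,\dots,m$. For $v\in\{0,1,\dots,m\}^k$, define
$$\bar r_v(x,a)=\begin{cases}2\mu&\text{if }a=A,\\4\mu&\text{if $(x,a)$ is position $v_i$ of block $i$ for some $i$},\\0&\text{otherwise.}\end{cases}$$
The value $v_i=0$, meaning that block $i$ has no good position, is used only in the analysis.

**Fingerprints.** Let $\mathcal V=\mathcal X\times\mathcal A$. For $u\in\{0,1\}^{\mathcal V}$, put
$$r_{v,u}=\bar r_v+\eta u,\qquad f_{v,u}(x,a,b)=r_{v,u}(x,a)-r_{v,u}(x,b).$$
These rewards lie in $[0,1/2]$, and every $f_{v,u}$ has gap at least $2\mu-\eta\ge\mu$.

Let $\Theta=[m]^k\times[K]$. For each $\theta=(v,l)\in\Theta$, draw an independent uniform fingerprint $u_\theta\in\{0,1\}^{\mathcal V}$, and set $f_\theta=f_{v,u_\theta}$. Our class is $\mathcal F=\{f_\theta:\theta\in\Theta\}$. Note that
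$$|\mathcal F|\le|\Theta|\le e^{2\lambda}\le N,\qquad|\mathcal V|\le D^2\le e^\lambda.$$

**Lemma 8 (Fingerprints reduce the eluder dimension).** *With probability greater than $1/2$, we have $\dim_E(\mathcal F,\epsilon)\le d$ for all $\epsilon>0$.*

*Proof.* A difference $g=f_\theta-f_{\theta'}$ is the sum of a base part $\bar g$, with values in $\{0,\pm4\mu,\pm8\mu\}$, and a fingerprint part, with values in $\{0,\pm\eta,\pm2\eta\}$. Since $\eta\le\mu/2$, the following hold at every point:

- $|g|\le9\mu$;
- if $\bar g\ne0$, then $|g|\ge3\mu$;
- if either part is nonzero, then $|g|\ge\eta$.

Suppose the conclusion fails. Then there are $\epsilon'>0$, points $z_j=(x_j,a_j,b_j)$ and differences $g_j=f_{\theta_j}-f_{\theta'_j}$, for $j\le18s$, such that
$$g_j(z_j)>\epsilon',\qquad\sum_{i<j}g_j(z_i)^2\le\epsilon'^2<81\mu^2.\tag{4}$$

*Step 1: a triangular subsequence.* If $\epsilon'<2\eta$, put $\tilde g_j=g_j$. By (4), $\tilde g_j$ is nonzero at $z_j$ and at no more than three earlier points. If $\epsilon'\ge2\eta$, put $\tilde g_j=\bar g_j$. Then $g_j(z_j)>2\eta$ forces $\tilde g_j(z_j)\ne0$, and by (4), $\tilde g_j$ is nonzero at no more than eight earlier points.

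In either case, color the indices in increasing order with nine colors, giving $j$ a color not used by any $i<j$ with $\tilde g_j(z_i)\ne0$. Keep $2s$ indices of one color and renumber them in order. Condition (4) still holds. The $2s\times2s$ matrix $(\tilde g_j(z_i))_{j,i}$ is now triangular with nonzero diagonal, and hence invertible.

*Step 2: two forests.* This matrix factors as $B_1YB_2^\top$. Here $Y\in\mathbb R^{\Theta\times\mathcal V}$ is the table of rewards in the first case and of base rewards in the second. Row $j$ of $B_1$ is $\mathbf 1_{\theta_j}-\mathbf 1_{\theta'_j}$, and row $i$ of $B_2$ is $\mathbf 1_{(x_i,a_i)}-\mathbf 1_{(x_i,b_i)}$.

By invertibility, each of $B_1$ and $B_2$ has linearly independent rows over $\mathbb R$. So the edges $\{\theta_j,\theta'_j\}$ form a forest on $\Theta$, and the edges $\{(x_i,a_i),(x_i,b_i)\}$ form a forest on $\mathcal V$. The incidence vectors of a forest are also independent over $\mathbb F_2$.

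*Step 3: a sparse parity matrix.* Let $B_1'$ consist of the last $s$ rows of $B_1$, and $B_2'$ of the first $s$ rows of $B_2$. Let $X\in\mathbb F_2^{\Theta\times\mathcal V}$ have rows $u_\theta$, and put
$$P=B_1'X(B_2')^\top\pmod 2.$$
If the entry of $P$ indexed by $j>s$ and $i\le s$ equals one, the fingerprint part of $g_j(z_i)$ is nonzero, so $|g_j(z_i)|\ge\eta$. By (4), each row of $P$ has at most $81\mu^2/\eta^2=s/4$ ones.

*Step 4: a union bound.* Fix any $B_1',B_2'$ of this form with full row rank over $\mathbb F_2$. The linear map $X\mapsto P$ is surjective, so $P$ is uniform on $\mathbb F_2^{s\times s}$. By Hoeffding's inequality, it has at most $s^2/4$ ones with probability at most $e^{-s^2/8}$. By (3), the number of choices of $(B_1',B_2')$ is at most
$$|\Theta|^{2s}|\mathcal V|^{2s}\le e^{6\lambda s}\le e^{s^2/16}.$$
The failure probability is therefore at most $e^{-s^2/16}<1/2$. ∎

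We next show that knowing the list of fingerprints does not help the learner. A *transcript* is a sequence $\sigma$ of at most $Q$ pairs $(z_j,y_j)$. Define
$$p_{v,u}(\sigma)=\prod_j\phi\big(y_jf_{v,u}(z_j)\big).$$
A deterministic algorithm that makes at most $Q$ queries has a fixed set $\Sigma$ of possible final transcripts, and its final transcript determines all its actions. Under $f_{v,u}$, the law $P_{v,u}$ of that transcript gives mass $p_{v,u}(\sigma)$ to each $\sigma\in\Sigma$. Below, $\mathbb E_u$ averages over a fresh uniform $u\in\{0,1\}^{\mathcal V}$.

**Lemma 9 (Fingerprints stay hidden).** *With probability greater than $1/2$ over the fingerprints, the following holds. For every deterministic algorithm making at most $Q$ queries, every $v\in[m]^k$ and every $E\subseteq\Sigma$,*
$$\frac1K\sum_{l=1}^KP_{v,u_{(v,l)}}(E)\ge\mathbb E_uP_{v,u}(E)-\frac18.$$

*Proof.* Let $\Gamma_{v,u}(\sigma)=p_{v,u}(\sigma)/p_{v,0}(\sigma)$ and $B=16e^{\lambda/4}$. For fixed $(v,\sigma)$, consider the inequality
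$$\frac1K\sum_{l=1}^K\min\{\Gamma_{v,u_{(v,l)}}(\sigma),B\}\ge\mathbb E_u\min\{\Gamma_{v,u}(\sigma),B\}-\frac1{16}.\tag{5}$$
By Hoeffding's inequality, $K\ge e^\lambda/2$ and (3), it fails with probability at most
$$\exp\Big(-\frac K{128B^2}\Big)\le\exp\big(-2^{-16}e^{\lambda/2}\big)\le\exp\big(-2^{-16}D^{10}\big)\le e^{-2D^3}.$$
Since $Q\le10^{-8}D^2$, the logarithm of the number of pairs $(v,\sigma)$ is at most
$$\lambda+Q\log(1+2|\mathcal X|A^2)\le D^3.$$
So with probability greater than $1/2$, inequality (5) holds for all $(v,\sigma)$. This event does not refer to any algorithm.

Assume this event, and fix an algorithm and $v$. We have $|f_{v,u}-f_{v,0}|\le\eta$ everywhere. Under $P_{v,u}$, each query multiplies the likelihood ratio by a factor whose conditional mean is $1+\chi^2\le1+2\eta^2$, by Lemma 2. Thus $\Gamma_{v,u}$ has mean at most $e^{2\eta^2Q}\le e^{\lambda/4}$ under $P_{v,u}$. Markov's inequality gives $P_{v,u}(\Gamma_{v,u}>B)\le1/16$.

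Multiply (5) by $p_{v,0}(\sigma)$ and sum over $\sigma\in E$. Since these weights sum to at most one,
$$\frac1K\sum_lP_{v,u_{(v,l)}}(E)\ge\mathbb E_uP_{v,u}\big(E\cap\{\Gamma_{v,u}\le B\}\big)-\frac1{16}\ge\mathbb E_uP_{v,u}(E)-\frac18.\qquad∎$$

It remains to treat a fingerprint that is independent of $v$. Given a deterministic algorithm, call a position $(x,a)$ *favored* if the pair $(a,a)$ is played in more than half of the first $\tau$ rounds with context $x$. Let $\hat v_i$ be the least index of a favored position in block $i$, or $1$ if there is none. Define the set of transcripts
$$E_v=\{\hat v_i\ne v_i\text{ for at least }k/2\text{ blocks }i\}.$$

**Lemma 10 (The search is hard).** *Fix $u$ and a deterministic algorithm making at most $Q$ queries. For each $v\in[m]^k$, on $E_v$ the regret under $f_{v,u}$ is at least $\mu T/(8M)$. Moreover, the average of $P_{v,u}(E_v)$ over $v\in[m]^k$ is at least $3/4$.*

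*Proof.* If $\hat v_i\ne v_i$, then either position $v_i$ is not favored or another position of block $i$ is favored. Position $v_i$ is the unique optimal action at its context, and all other positions are suboptimal. In either case, at least $\tau/2$ rounds in block $i$ incur regret at least $\mu$. On $E_v$ the total is at least $k\tau\mu/4\ge\mu T/(8M)$.

For the second claim, draw $v$ uniformly. Let $G_i$ be the event that $\hat v_i=v_i$ and block $i$ receives at most $4Q/k$ queries. Fix $i$ and the other coordinates of $v$. Modify the algorithm so that it halts and reports $\hat v_i=0$ just before exceeding $4Q/k$ queries in block $i$. Let $\mathbb P_j$ be the law of the modified run when $v_i=j$, for $j=0,\dots,m$. For $j\ge1$, the conditional probability of $G_i$ given $v_i=j$ is $\mathbb P_j(\hat v_i=j)$.

Let $n_j$ count the queries involving position $j$ of block $i$. Only these queries have different label laws under $\mathbb P_0$ and $\mathbb P_j$. The chain rule and Lemma 2 give
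$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2(4\mu)^2\,\mathbb E_0[n_j].$$
A query involves at most two positions, so $\sum_jn_j\le8Q/k$. By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_{j=1}^m\mathbb P_j(\hat v_i=j)\le\frac1m+\sqrt{\frac{128\mu^2Q}{km}}\le\frac1{16}.$$

Hence $\Pr(G_i)\le1/16$ for each $i$. By Markov's inequality, with probability at least $3/4$ fewer than $k/4$ of the events $G_i$ occur. At most $k/4$ blocks receive more than $4Q/k$ queries. On that event, then, fewer than $k/2$ blocks have $\hat v_i=v_i$. ∎

*Proof of Proposition 1.* Fix fingerprints for which the conclusions of Lemmas 8 and 9 both hold. The resulting problem is admissible.

Consider any algorithm. Its uninformative queries return fair coins, so it can simulate them with internal randomness. Truncate it so that, when it is about to make informative query number $Q+1$, it stops querying and plays $(A,A)$ from then on. For each value of its random seed, the truncated algorithm is deterministic and makes at most $Q$ queries.

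The set $E_v$ does not depend on the fingerprint. Lemmas 9 and 10 therefore give
$$\frac1{|\Theta|}\sum_{(v,l)\in\Theta}P_{v,u_{(v,l)}}(E_v)\ge\frac34-\frac18=\frac58.$$
Averaging over the seed, we find $\theta\in\Theta$ such that, under $f^\star=f_\theta$, the truncated algorithm has regret at least $\mu T/(8M)$ with probability at least $5/8$. The original algorithm behaves identically unless it makes at least $Q+1>10^{-8}km/\mu^2$ informative queries. ∎

*Proof of Theorem 3.* Let $k=\lfloor\lambda/(2\log d)\rfloor$. Since $\lambda\ge20\log d$, we have $k\ge\lambda/(4\log d)\ge1$. For $R\in[k,T/5120]$, set
$$\mu=\max\Big\{\Delta,\frac{512R}T\Big\},\qquad M_0=\Big\lfloor\frac{\mu T}{16R}\Big\rfloor,\qquad m=\min\Big\{(A-1)M_0,\ \Big\lfloor\frac{d\Lambda}k\Big\rfloor\Big\}.$$
Then $\mu\le1/10$, $M_0\ge32$ and $32\le m\le d^2$. It follows that $k\log m\le\lambda$, and $km\le d\Lambda$ holds by construction. Also $M\le M_0$, which gives $kM\le T$ and $\mu T/(8M)\ge2R$.

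Proposition 1 thus applies. With probability at least $5/8$, either the regret exceeds $R$ or there are $\Omega(km/\mu^2)$ informative queries. Using $1/\mu=\min\{1/\Delta,T/(512R)\}$, we have
$$\frac{km}\mu=\Omega\Big(\min\Big\{\frac{A\Lambda T}{R\log d},\frac{d\Lambda}\mu\Big\}\Big)=\Omega\Big(\min\Big\{\frac{\bar\kappa\Lambda T}R,\frac{d\Lambda}\Delta\Big\}\Big).\tag{6}$$

**Second claim.** Multiply (6) by $1/\mu$ and use $\bar\kappa\le d$. This gives $km/\mu^2=\Omega(\mathsf Q(R;\bar\kappa,\Lambda))$. Since $k\le\Lambda$, the argument covers all $R\in[\Lambda,cT]$ once $c\le1/5120$.

**First claim.** Take $R=\sqrt{\bar\kappa\Lambda T}/5120$. From $T\ge\bar\kappa\Lambda$ and $\bar\kappa\ge2/\log d$, we get
$$k\le\frac{\Lambda}{2560\log d}\le R\le\frac T{5120}.$$
Every informative query incurs regret at least $\mu$. So with probability at least $5/8$, the regret is $\Omega(\min\{R,km/\mu\})$. By (6), this is $\Omega(\mathsf R(\bar\kappa,\Lambda))$. ∎

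### B.5 Proof of Theorem 4

The regret bound is Lemma 7 with $q=1$. A queried round with $\mathrm{Gap}(x_t)\ge\epsilon$ has $\rho_t\ge\epsilon$, because its two actions differ. Hence $\mathrm{Queries}_T\le T_\epsilon+\mathrm{Regret}_T/\epsilon$, and the query bound follows. ∎

### B.6 Proof of Theorem 5

Let $\rho_{t,h}\in[0,2]$ be the bandit regret of copy $h$ in episode $t$. Theorem 1 allows adaptively chosen contexts, so it applies to each copy. With probability at least $1-\delta/2$, every copy has $\sum_t\rho_{t,h}\le140\,\mathsf R(\kappa,\beta)$ and makes at most $140\,\mathsf R(\kappa,\beta)/\Delta$ queries. Summing over $h$ proves the query bound.

Let $\mathbb E_t$ now condition on the earlier episodes, the current predictors and $x_{t,0}$. These determine the Markov policy $\pi_t$. Write $\hat a_{t,h}$ for the executed action. The performance difference lemma (Kakade and Langford, 2002) states that
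$$V_0^{\pi_e}(x_{t,0})-V_0^{\pi_t}(x_{t,0})=\sum_{h=0}^{H-1}\mathbb E_t\big[V_h^{\pi_e}(x_{t,h})-Q_h^{\pi_e}(x_{t,h},\hat a_{t,h})\big].$$
Add and subtract $\max_aQ_h^{\pi_e}(x_{t,h},a)$ in each term. Since $\hat a_{t,h}$ is uniform on the proposed pair,
$$\mathrm{Regret}^{\rm IL}_T=\frac12\sum_{h=0}^{H-1}\sum_{t=1}^T\mathbb E_t[\rho_{t,h}]-\mathrm{Adv}_T.$$

By Lemma 1 and a union bound, with probability at least $1-\delta/2$ we have, for every $h$,
$$\frac12\sum_t\mathbb E_t[\rho_{t,h}]\le\min\Big\{T,\ \sum_t\rho_{t,h}+2\log\frac{2H}\delta\Big\}\le\sum_t\rho_{t,h}+\min\{T,\beta\}.$$
Finally, $\min\{T,\beta\}\le\mathsf R(\kappa,\beta)$, because $\kappa,d\ge1$ and $\Delta\le1$. Summing over $h$ completes the proof. ∎
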